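# Hardness and Approximation of Regret Minimizing Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of ranking a set of $d$-dimensional objects so that the average regret, summed over all prefixes of the ranking, is minimized. Storandt and Funke introduced this problem and analyzed greedy algorithms for it. We determine its approximability in every fixed dimension. The problem is strongly NP-hard already for $d=2$, where the best subset of any single size can be found in polynomial time. Unless P = NP, it has no fully polynomial approximation scheme. On the other hand, we compute a $(1+\varepsilon)$-approximation for every fixed $d$, in polynomial time with an exponent independent of $\varepsilon$. This improves on the factor 4 that follows from min sum set cover. The scheme also allows arbitrary non-increasing weights on the prefixes.

## Introduction

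An online shop rarely knows how many products a visitor will look at, or how that visitor trades price against quality. It nevertheless has to commit to one ranking. Storandt and Funke (2019) modeled this task as the *regret minimizing permutation problem*. Users evaluate objects by convex combinations of $d$ criteria. The *average regret* of a prefix is the share of total utility that is lost when users can only choose from that prefix. The goal is to minimize the sum of these regrets over all prefixes.

Good subsets of different sizes need not be nested, so a ranking has to compromise between them. We ask what this compromise costs computationally: is ranking harder than selecting, and how close to the best ranking can an efficient algorithm get?

### Related Work

Regret minimizing subsets were introduced for the maximum regret in (Nanongkai et al. 2010). For the average regret ratio, a close relative of our measure, Zeighami and Wong (2019) proved that subset selection is NP-hard for general user distributions. They also gave a dynamic program for $d=2$. Their recurrence over consecutive lines of an upper envelope applies to our measure as well.

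For permutations, Storandt and Funke (2019) proved a factor of $1-1/e$ for the complementary objective, the accumulated happiness. Their guarantee for the accumulated regret depends on the instance. Once the first object is guessed, the problem is a special case of min sum set cover. There, the greedy algorithm achieves a factor of 4, and any smaller constant is NP-hard in general (Feige, Lovász, and Tetali 2004). We know of no better guarantee for regret minimizing permutations.

Related orderings arise in geometric simplification. Two objectives for the gradual simplification of polylines can be optimized by dynamic programming (Krumbholz et al. 2024). Jacobson (2026) orders the halfspaces of a convex hull greedily by added volume.

Our scheme builds on several known ideas. Restarting at geometrically spaced times comes from the approximation schemes for minimum latency problems in (Sitters 2014). The shifting technique is due to Hochbaum and Maass (1985), and was applied to the volume of unions of anchored boxes in (Bringmann, Cabello, and Emmerich 2017). We apply it to triangular matrices, one diagonal at a time, in the spirit of asymptotic dimension bounds for solvable groups (Bell and Dranishnikov 2006). Our locality lemma is a relative of the overlap property of Macbeath regions (Ewald, Larman, and Rogers 1970).

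### Contribution

We show that computing an optimal permutation is strongly NP-hard for $d=2$ (Theorem 9). Hence ranking is harder than selecting, unless P = NP. Our reduction uses geometrically disjoint gadgets that interact only by competing for positions in the ranking.

We then give a deterministic efficient polynomial-time approximation scheme for every fixed $d$ (Theorem 16). The regions of regret that different objects remove can be long, thin and heavily overlapping. We show that after a slight shrinking, only regions of similar shape still intersect. This lets us split the problem into pieces of constant size.

## Preliminaries

### Basic Setting and Notation

We are given a set $S\subset\mathbb{Q}^d_+$ of $n$ objects, with $d\ge2$. Preferences $\alpha\in\mathbb{R}^d_+$ with $\sum_i\alpha_i=1$ form the simplex $\Omega$, which we parametrize by the first $d-1$ coordinates. For nonempty $T\subseteq S$, let $f(T,\alpha)=\max_{s\in T}\alpha^Ts$.

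**Definition 1 (Regret Volume)** *The regret volume of $T$ is*
$$\rho(T)=\int_\Omega \big(f(S,\alpha)-f(T,\alpha)\big)\,d\alpha .$$

The average regret of $T$ is $\rho(T)/\int_\Omega f(S,\alpha)\,d\alpha$. The denominator does not affect approximation factors, so we work with $\rho$. The *gain* of $s$ with respect to $T$ is $\rho(T)-\rho(T+s)$. It equals the integral of $\max\{0,\alpha^Ts-f(T,\alpha)\}$ and hence can only decrease as $T$ grows. The greedy algorithm always appends an object of maximum gain.

### Optimization Problem

**Definition 2 (Regret Minimizing Permutation Problem)** *Given $S$ and rational weights $w_0\ge\dots\ge w_{n-1}\ge0$, find an order of $S$ with minimum cost $\sum_{i=0}^{n-1}w_i\,\rho(S_{i+1})$, where $S_i$ is the set of the first $i$ objects.*

Unit weights give the problem of Storandt and Funke. Decreasing weights model users who stop scrolling. We set $w_i=0$ for $i\ge n$. In intermediate steps we allow sequences with repeated objects and blank entries. Deleting these entries can only enlarge the set of objects in each prefix, so it does not increase the cost.

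**Example 3** *Let $S=\{(2,0),(0,2),(1+\delta,1+\delta)\}$ with small $\delta>0$ and unit weights. The third object is the best singleton, while the first two form the best pair. As $\delta\to0$, the cost of the greedy order tends to $3/4$ and the optimal cost tends to $1/2$.*

## Hardness in Two Dimensions

In this section, all weights are 1. For $d=2$, objects are lines over an interval. Conversely, lines $\ell$ over $[0,L]$ yield objects $(\ell(0)+c,\ell(L)+c)$, where the common constant $c$ makes all coordinates non-negative. This conversion scales all regret volumes by the same factor, so we describe our instances by lines.

### Skeleton and Pockets

The *skeleton* consists of the lines
$$t_j(x)=jx-j(j+1)/2,\qquad j=0,\dots,J,$$
over $[0,J+1]$. Since $t_j-t_{j-1}=x-j$, the line $t_j$ is highest on $[j,j+1]$.

At the vertex $x=j$, for $1\le j\le J$, we use the area-preserving coordinates $u=y-t_{j-1}(x)$ and $v=y-t_j(x)$. Let
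$$\Delta(a,b)=\{(u,v): u,v\ge0,\ u/a+v/b\le1\}.$$
All intercepts $a,b$ will lie in $[1/4,3]$. Let $n$ be the final number of lines and set $\sigma=1/(1000n^2)$. To *place $\Delta(a,b)$ in pocket $j$* means to add the line
$$\frac{b\,t_{j-1}+a\,t_j}{a+b}+\frac{\sigma ab}{a+b}.\tag{1}$$
The region below this line and above the skeleton is $\Delta(\sigma a,\sigma b)$. It lies within horizontal distance $3\sigma$ of $x=j$, so the regions in different pockets are disjoint.

**Lemma 4** *Every order whose cost exceeds the optimum by less than $1/100$ starts with the $J+1$ skeleton lines.*

*Proof.* Let $\rho_0$ and $R_0$ be the regret volume and the optimal cost for the instance consisting of the skeleton alone. By (1), no line exceeds the skeleton's envelope by more than $3\sigma$. Starting with an optimal skeleton order therefore costs at most $R_0+3\sigma n^2$.

Now consider any order. Replace each line (1) at random by $t_{j-1}$ or $t_j$, with probabilities $b/(a+b)$ and $a/(a+b)$. Let $T_i$ be the set of the first $i$ entries after replacement. The maximum is convex, so Jensen's inequality gives
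$$\rho(S_i)\ge \mathbb{E}\,\rho_0(T_i)-3\sigma n.$$
Deleting repetitions gives a skeleton order whose $i$-th prefix contains $T_i$. Hence $\sum_{i=1}^{J}\rho_0(T_i)\ge R_0$ for every outcome.

Suppose $S_{J+1}$ misses some $t_j$. Both coefficients of the convex combination in (1) are at least $1/13$. On $[j,j+1]$, every other line is therefore at most
$$t_j(x)-\tfrac1{13}\min\{x-j,\,j+1-x\}+3\sigma.$$
Thus $\rho(S_{J+1})\ge1/52-3\sigma$, and the order costs at least $R_0+1/52-3\sigma n^2$. The claim follows since $1/52-6\sigma n^2>1/100$. ∎

### Switches

We next build a gadget that has just two sensible internal orders. We write $|\cdot|$ for area and omit the common factor $\sigma^2$ from gains inside pockets.

**Definition 5 (Switch)** *A switch consists of three triangles $A,B,C$ in one pocket with $|C|\le|A|\le|B|$ and $|B\cup C|\le|A\cup B|$. Its plain gains are the areas newly covered in the order $B,A,C$. Its flipped gains are those in the order $A,C,B$.*

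**Lemma 6** *There is a neighborhood of $(1/2,1/6,1/12)$ with the following property. For all $x,y$ in it with equal coordinate sums and $y_1\le x_1$, some switch has plain gains $x$ and flipped gains $y$. Its intercepts lie in $[0.26,2.9]$, and both $|A|-|C|$ and $|A\cup B|-|B\cup C|$ are at least $1/20$.*

*Proof.* We start from
$$A=\Delta(2,1/2),\qquad B=\Delta(1,1),\qquad C=\Delta(2/7,2).$$
The hypotenuses cross at $(2/3,1/3)$, $(1/6,5/6)$ and $(2/9,4/9)$. These points span the triangle $B\setminus(A\cup C)$, and the triangles $A\setminus B$ and $C\setminus B$ are disjoint. This structure persists under small perturbations.

We vary five parameters: the common intercept of $B$, the two intercepts of $A$, and the two of $C$. The vector
$$\big(|B|,\ |A|,\ |A\setminus B|,\ |C\setminus B|,\ |B\setminus(A\cup C)|\big)\tag{2}$$
depends smoothly on them and initially equals $(1/2,1/2,1/6,1/12,1/12)$. Its Jacobian is block triangular, and the three diagonal blocks are nonsingular:

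1. The area $|B|$ has positive derivative in the intercept of $B$.
2. For $A=\Delta(a,b)$, the area $ab/2$ has nonzero gradient. Along its level curve $b=1/a$, we have $|A\setminus B|=(a-1)/(2a+2)$, which has nonzero derivative.
3. Parametrize the hypotenuse of $C$ as $u+v-1=\lambda(t-u)$, initially with $(t,\lambda)=(1/6,6)$. The hypotenuse of $A$ is $u+v-1=\frac34(u-\frac23)$. The last two entries of (2) are then
$$\frac{\lambda t^2}{2}\qquad\text{and}\qquad\frac{(2/3-t)^2}{2(1/\lambda+4/3)}.$$
Their derivatives in $(t,\lambda)$ have signs $(+,+)$ and $(-,+)$.

By the inverse function theorem, nearby parameters make (2) equal to $(x_1,y_1,x_2,x_3,y_3)$. The second flipped gain is then $y_2$, because both orders cover the same total area. Initially, $|A|-|C|=3/14$ and $|A\cup B|-|B\cup C|=1/12$. The remaining claims follow by continuity. ∎

From now on, each pocket contains either a single triangle, called a *filler*, or a switch whose two gain vectors are both decreasing. For an order that starts with the skeleton, we call $\sigma^{-2}\sum_{i>J}\rho(S_i)$ its *tail cost*. The tail cost depends only on the order of the pocket lines. The rest of the cost depends only on the order of the skeleton.

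For a set $X$ of switches, consider the multiset of all filler areas, the flipped gains of the switches in $X$, and the plain gains of the other switches. Its sum $Z$ does not depend on $X$. Let $\Phi(X)$ be the sum of $\min\{g,g'\}$ over all unordered pairs of its entries.

**Lemma 7** *If $X$ is the set of switches in which $B$ comes last, the tail cost is at least $Z+\Phi(X)$. For every $X$, some order attains this bound.*

*Proof.* Keep the three positions of each switch, but rearrange its lines to $A,C,B$ if it belongs to $X$, and to $B,A,C$ otherwise. By Definition 5, no prefix loses area. If $g_1,g_2,\dots$ are the resulting gains, the new tail cost is $\sum_l l\,g_l$. This sum is smallest when the gains are in non-increasing order, and then equals $Z+\Phi(X)$. The sorted order is feasible because the gains within each switch decrease. ∎

### Encoding a Matching

We reduce from the NP-complete three-dimensional matching problem (Karp 1972). We are given disjoint sets $W_1,W_2,W_3$ of size $\nu$ and $m\ge\nu$ triples in $W_1\times W_2\times W_3$. The question is whether $\nu$ of the triples are pairwise disjoint. We may assume that $m$ is sufficiently large.

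Let $\delta=m^{-2}$. The $i$-th elements of $W_1$, $W_2$ and $W_3$ receive the *locations*
$$\tfrac12+10i\delta,\qquad \tfrac16+10i\delta,\qquad \tfrac1{12}+10i\delta,$$
respectively. We create $m^4$ fillers $\Delta(1,1/2)$ of area $1/4$ and $m^4$ fillers $\Delta(1/2,1/2)$ of area $1/8$. For each triple $\tau$ with locations $(x_1,x_2,x_3)$, we create a switch with these plain gains and with flipped gains
$$\big(x_1-\delta(1+\theta_\tau),\ \ x_2+2\delta,\ \ x_3-\delta(1-\theta_\tau)\big).$$
The numbers $\theta_\tau=O(m^{-3})$ are chosen below. In total there are $J=m+2m^4$ pockets.

Lemma 6 provides these switches with real intercepts. Round the intercepts to multiples of $m^{-9}$. This changes all areas by $O(m^{-9})$, so it preserves Definition 5 and changes each gain by at most $m^{-8}$. Exhaustive search over this grid therefore finds, in polynomial time, a rational switch whose gains are within $m^{-8}$ of their targets. We use these rational switches.

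We identify switches with triples. For a set $X$ of triples, let $k_e$ be the number of its triples that contain the element $e$, and put
$$c(X)=\sum_{e\in W_1\cup W_3}\binom{k_e}{2}+2\sum_{e\in W_2}\binom{k_e}{2}.$$

**Lemma 8** *The numbers $\theta_\tau$ can be chosen in polynomial time such that, uniformly in $X$,*
$$\Phi(X)=\Phi(\emptyset)+\delta\big(c(X)-|X|/2+O(1/m)\big).$$

*Proof.* Only $O(m^5)$ pairs involve a gain of a switch. Calculating with the target gains thus causes an error of $O(m^{-3})=O(\delta/m)$.

First consider the pairs that involve a filler. The three gains of a switch lie below $0$, $m^4$ and $2m^4$ fillers. Flipping $\tau$ changes the contribution of these pairs by
$$2\delta m^4-2m^4\delta(1-\theta_\tau)=2m^4\delta\theta_\tau.$$

For the $O(m^2)$ pairs of switch gains, we may set all $\theta_\tau$ to zero, again with error $O(\delta/m)$. Gains at different locations never change their relative order. Let $h_e$ be the number of switch gains at locations above that of $e$. Flipping $\tau=(e_1,e_2,e_3)$ changes the contribution of pairs at different locations by $\delta(-h_{e_1}+2h_{e_2}-h_{e_3})$.

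It remains to consider pairs at the location of one element $e$. Let $\deg e$ be the number of triples containing $e$.

- For $e\in W_2$, the minimum of a pair rises by $2\delta$ if both switches are flipped, and is unchanged otherwise. This contributes $2\delta\binom{k_e}{2}$.
- For $e\in W_1\cup W_3$, the minimum drops by $\delta$ if at least one switch is flipped. This contributes $\delta\binom{k_e}{2}-\delta k_e(\deg e-1)$.

Altogether,
$$\frac{\Phi(X)-\Phi(\emptyset)}{\delta}=c(X)+\sum_{\tau\in X}(2m^4\theta_\tau+b_\tau)+O(1/m),$$
where $b_\tau=-h_{e_1}+2h_{e_2}-h_{e_3}-\deg e_1-\deg e_3+2=O(m)$. We choose $\theta_\tau$ such that $2m^4\theta_\tau+b_\tau=-1/2$. ∎

**Theorem 9** *For $d=2$ and unit weights, computing a regret minimizing permutation is NP-hard, even if all coordinates are integers bounded by a polynomial in $n$. There is no fully polynomial approximation scheme unless P = NP.*

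*Proof.* A set $X$ has at most $c(X)$ intersecting pairs of triples. Deleting one triple from each such pair leaves a matching, so $|X|\le\nu+c(X)$. It follows that $c(X)-|X|/2$ equals $-\nu/2$ if $X$ is a perfect matching, and is at least $-\nu/2+1/2$ otherwise.

Suppose a perfect matching exists, and take an order whose cost is within $\sigma^2\delta/4$ of the optimum. By Lemma 4, it starts with the skeleton. Its tail cost is therefore within $\delta/4$ of the best tail cost. By Lemmas 7 and 8, the switches in which $B$ comes last form a perfect matching. Inspecting such an order thus decides the matching instance.

Finally, round the endpoint values of all lines to multiples of $n^{-8}$. Every cost changes by $O(n^{-6})$, which is less than $\sigma^2\delta/16$ because $n\ge m^4$. It then suffices to solve the rounded instance with additive error $\sigma^2\delta/8$. All costs are polynomially bounded, so an inverse polynomial relative error is enough. Shifting and scaling makes the coordinates non-negative integers of size $O(n^{10})$. ∎

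Copying one coordinate does not preserve the uniform distribution of preferences, so Theorem 9 is stated for $d=2$ only. It already rules out a fully polynomial scheme that works in all fixed dimensions.

## Approximation in Fixed Dimension

We now fix $d$. We first show how to extend a given set by a block of objects with small additive error. Afterwards, we combine such blocks so that the total error is small relative to the optimum.

### Locality of Caps

Fix a nonempty set $G\subseteq S$ of objects that are already ranked. The set
$$K=\{(\alpha,y):\alpha\in\Omega,\ y\ge f(G,\alpha)\}\subset\mathbb{R}^d$$
is convex.

**Definition 10 (Cap)** *The cap of $s$ is the polytope $C_s=K\cap H_s$, where $H_s$ is the halfspace $y\le\alpha^Ts$.*

For all $T\subseteq S$, we have
$$\rho(G\cup T)=\rho(G)-\operatorname{vol}\Big(\bigcup_{s\in T}C_s\Big).\tag{3}$$
We describe the shape of a cap by a triangular matrix. Let $\mathbb{B}$ be the Euclidean unit ball.

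**Lemma 11** *There is $\kappa=\kappa(d)\ge1$ with the following property. For every cap of positive volume, we can compute in polynomial time a rational point $c_s$ and a rational lower triangular matrix $L_s$ with positive diagonal such that*
$$c_s+L_s\mathbb{B}\subseteq C_s\subseteq c_s+\kappa L_s\mathbb{B}.$$

*Proof.* Take a largest simplex spanned by vertices of $C_s$. Write it as $c_s+A\Delta_0$, where $\Delta_0$ is a fixed rational simplex with centroid $0$. Every vertex of $C_s$ has barycentric coordinates in $[-1,1]$, since otherwise an exchange would give a larger simplex. Hence $c_s+rA\mathbb{B}\subseteq C_s\subseteq c_s+r'A\mathbb{B}$ for positive rationals $r,r'$ depending only on $d$.

Gram–Schmidt orthogonalization of the rows, followed by rational rescaling, gives $A=LU$. Here $L$ is lower triangular with positive diagonal, and $U$ has orthogonal rows with lengths in $[1,2]$. Since $\mathbb{B}\subseteq U\mathbb{B}\subseteq2\mathbb{B}$, we can take $L_s=rL$ and $\kappa=2r'/r$. ∎

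Fix $0<\eta<1$. We define the *core* and the *frame* of $s$ as
$$C_s^\circ=c_s+(1-\eta)(C_s-c_s),\qquad M_s=\begin{pmatrix}1&0\\c_s&L_s\end{pmatrix}.$$
The core misses at most a $d\eta$ fraction of the cap. Two objects are *neighbors* if their cores intersect. The next lemma would fail for arbitrary convex sets. It uses that all caps are cut from the same convex set $K$.

**Lemma 12** *If $s$ and $t$ are neighbors, all entries of $M_t^{-1}M_s$ have absolute value at most $3\kappa^2/\eta$.*

*Proof.* Let $z$ lie in both cores. By convexity, $z+\eta L_s\mathbb{B}\subseteq C_s\subseteq K$. Let $e$ be a unit vector. Since $z\in H_t$, at least one of the points $z\pm\eta L_se$ lies in $H_t$, and thus in $C_t$. This point and $z$ both belong to $c_t+\kappa L_t\mathbb{B}$. Therefore $\|L_t^{-1}L_s\|\le2\kappa/\eta$. Moreover,
$$\|L_t^{-1}(c_s-c_t)\|\le\|L_t^{-1}L_s\|\,\|L_s^{-1}(c_s-z)\|+\|L_t^{-1}(z-c_t)\|\le\frac{2\kappa^2}{\eta}+\kappa.$$
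These are the two nontrivial blocks of $M_t^{-1}M_s$. ∎

### Clustering

Let $\Gamma$ be the maximum gain with respect to $G$, that is, the largest volume of a cap. Among the objects whose caps have positive volume, choose a maximal subset $S'$ in which any two caps have a symmetric difference of volume greater than $\eta\Gamma$. Every cap of positive volume then differs by at most $\eta\Gamma$ from the cap of some *proxy* in $S'$.

In this subsection, a *constant* is a computable number depending only on $d$ and $\eta$.

**Lemma 13** *There are a constant $\Lambda$ and a polynomial-time random procedure with at most $\Lambda$ outcomes that discards some objects of $S'$ and partitions the others into clusters, such that*

1. *each object is discarded with probability at most $\eta$,*
2. *cores from different clusters are disjoint, and*
3. *each cluster has at most $\Lambda$ objects.*

*Proof.* We start with the single cluster $S'$ and perform $p=(d+1)(d+2)/2$ *cuts*. Let $h=\lceil p/\eta\rceil$.

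A cut uses a function $\varphi$ that differs by at most a constant $\beta>0$ between neighbors in the same cluster. We choose $z\in\{0,\dots,h-1\}$ uniformly and discard all $s$ with $\lfloor\varphi(s)/\beta\rfloor\equiv z\pmod h$. We then split each cluster according to the value of
$$\big\lfloor(\lfloor\varphi(s)/\beta\rfloor-z)/h\big\rfloor.$$
An object is discarded with probability at most $1/h$, and surviving neighbors stay together. Within a new cluster, $\varphi$ varies by at most $h\beta$. This gives the first two properties, with $h^p$ outcomes in total.

We arrange the cuts in stages $r=0,\dots,d$ and maintain the following invariant.

> After stage $r$, for all $s,t$ in one cluster, the entries $(i,j)$ of $M_s^{-1}M_t$ with $i-j\le r$ are bounded in absolute value by a constant.

Exchanging $s$ and $t$ shows that the diagonal entries are then also bounded away from zero.

In stage $0$, we cut along $\varphi(s)=\lfloor\log_2(M_s)_{ii}\rfloor$ for each $i$. These cuts are allowed by Lemma 12, and they establish the invariant.

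At the start of stage $r\ge1$, fix an object $o$ in each cluster and put $Y_s=M_o^{-1}M_s$ for the members $s$ of that cluster. For each pair $(i,j)$ with $i-j=r$, we cut along
$$\varphi_{ij}(s)=(Y_s)_{ij}/(Y_s)_{jj}.$$
Let $s,t$ be members and $P=M_s^{-1}M_t$. From $Y_t=Y_sP$ and triangularity, we obtain
$$(Y_t)_{jj}\big(\varphi_{ij}(t)-\varphi_{ij}(s)\big)=\sum_{l=j+1}^{i}(Y_s)_{il}\,P_{lj}.\tag{4}$$
All entries of $Y_s$ on the right have $i-l<r$, so the invariant bounds them. If $s$ and $t$ are neighbors, Lemma 12 bounds $P$. Then (4) bounds $\varphi_{ij}(t)-\varphi_{ij}(s)$, so the cut is allowed.

If $s$ and $t$ share a cluster after the cut, the left side of (4) is bounded. So are the terms with $l<i$, because $l-j<r$. The only remaining term is $(Y_s)_{ii}P_{ij}$. Hence $P_{ij}$ is bounded, which proves the invariant for stage $r$.

After stage $d$, take any object $o$ of a cluster and apply the map $x\mapsto L_o^{-1}(x-c_o)$. By the invariant and Lemma 11, all caps of the cluster land in a ball of constant radius. Since $\det L_o\cdot\operatorname{vol}(\mathbb{B})\le\Gamma$, their images have pairwise symmetric differences of volume greater than $\eta\operatorname{vol}(\mathbb{B})$. A convex subset of this ball is determined, up to volume $\eta\operatorname{vol}(\mathbb{B})/2$, by the cells it contains from a grid of sufficiently small constant width. There are only constantly many such sets of cells, which proves the third property. ∎

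### Ordering a Single Block

Let $N$ be a power of two, and let $u_0,\dots,u_{2N-1}\in[0,U]$ be rational. A *block* $\pi$ is a sequence of $N$ entries, each an object or a blank. Let $\pi_{\le i}$ be the set of objects among its first $\min\{i,N\}$ entries. Its *block cost* is
$$\sum_{i=0}^{2N-1}u_i\,\rho(G\cup\pi_{\le i}).$$
The last $N$ terms will pay for the transition to the next block.

**Lemma 14** *For every $\xi>0$, we can compute a block whose cost exceeds the minimum by at most $\xi N^2\Gamma U$. The running time is a function of $d$ and $\xi$ times a polynomial in $N$ and the input length, whose degree depends only on $d$.*

*Proof.* Choose $\eta\le\min\{1/2,\ \xi/(2d+8)\}$ such that $1/\eta$ is a power of two. Divide the block into $\mu=\min\{N,1/\eta\}$ *batches* of length $b=N/\mu$. Note that $b-1\le\eta N$.

We try all outcomes of Lemma 13. An *assignment* puts each surviving object into at most one batch, with at most $b$ objects per batch. Let $T_l$ be the set of objects in the first $l$ batches, and let $l(i)=\min\{\lfloor i/b\rfloor,\mu\}$. The *profit* of the assignment is
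$$V=\sum_{i=0}^{2N-1}u_i\operatorname{vol}\Big(\bigcup_{s\in T_{l(i)}}C_s^\circ\Big).$$
By (3), listing the batches, padded with blanks, gives a block of cost at most $\rho(G)\sum_iu_i-V$.

Conversely, divide an optimal block into batches. Remove the objects of gain zero and replace the others by their proxies. Then remove the discarded proxies and all but the first occurrence of each remaining one. For each original entry, the expected volume of its cap that is not covered by the core of a surviving proxy is at most $(d+2)\eta\Gamma$. Here the proxy accounts for $\eta\Gamma$, discarding for $\eta\Gamma$, and shrinking for $d\eta\Gamma$. Ignoring an incomplete batch loses at most a further $\eta N\Gamma$ per prefix. So for some outcome and some assignment, $\rho(G)\sum_iu_i-V$ exceeds the minimum block cost by at most $2(d+3)\eta N^2\Gamma U$.

It remains to maximize $V$. Cores from different clusters are disjoint, so $V$ is a sum over clusters. Each cluster has at most $(\mu+1)^\Lambda$ possible assignments. Each of them has profit at most $2NU\Lambda\Gamma$, computable exactly by inclusion–exclusion. The clusters are linked only by the $\mu$ capacity constraints.

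If $N\le\Lambda/\eta^2$, there are constantly many vectors of batch loads, and dynamic programming over the clusters finds the maximum. Otherwise we round a linear program, as for multidimensional knapsack (Frieze and Clarke 1984). It has one non-negative variable per cluster and assignment of that cluster. It has one equation per cluster, requiring these variables to sum to 1, and $\mu$ capacity constraints. In an optimal vertex solution, at most $\mu$ clusters have more than one positive variable. Leaving these clusters unused loses at most
$$2\mu NU\Lambda\Gamma\le2\eta N^2\Gamma U.$$
The total error is at most $(2d+8)\eta N^2\Gamma U$. ∎

### Combining the Blocks

The error in Lemma 14 is small only if no object has a large gain. We use the greedy algorithm to ensure this.

By trying all $n$ candidates, we may assume that we know the first object $s_1$ of an optimal order. Let $o_i$ be the regret volume of the first $i+1$ objects of that order, so that $\mathrm{OPT}=\sum_{i\ge0}w_io_i$. Let $G_i$ consist of $s_1$ and the next $i$ greedy choices, and put $a_i=\rho(G_i)$. For $i\ge n-1$, we set $G_i=S$ and $a_i=o_i=0$. The next lemma is the bound of Feige, Lovász, and Tetali (2004) in the weighted form that we need.

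**Lemma 15** $\sum_{i\ge0}w_ia_i\le4\,\mathrm{OPT}$.

*Proof.* Every gain with respect to $G_i$ is at most $a_i-a_{i+1}$. Adding the $t$ objects that follow $s_1$ in the optimal order shows that $a_i\le o_t+t(a_i-a_{i+1})$. With $t=\lfloor i/2\rfloor$, we get for every $I$
$$\sum_{i<I}a_i\le2\sum_{i<I}o_i+\frac12\sum_{i<I}i(a_i-a_{i+1})\le2\sum_{i<I}o_i+\frac12\sum_{i<I}a_i.$$
Hence $\sum_{i<I}a_i\le4\sum_{i<I}o_i$. Multiply by $w_{I-1}-w_I\ge0$ and sum over $I\ge1$. ∎

**Theorem 16** *For every fixed $d$ and every $\varepsilon>0$, an order of cost at most $(1+\varepsilon)\,\mathrm{OPT}$ can be computed deterministically. The running time is a function of $d$ and $\varepsilon$ times a polynomial in the input length, whose degree depends only on $d$.*

*Proof.* Let $k=\lceil20/\varepsilon\rceil$ and $\xi=\varepsilon/(64\cdot4^k)$. For each offset $z\in\{0,\dots,k-1\}$, define
$$Q_0=0,\qquad Q_j=2^{z+(j-1)k}\quad(j\ge1).$$
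We start with $s_1$ and proceed in rounds $j=0,1,\dots$, each consisting of two steps:

1. Append the block from Lemma 14 for $G=G_{Q_j}$, $N=Q_{j+1}$, $u_i=w_{\max\{i,Q_j\}}$ and $U=w_{Q_j}$.
2. Append the first $Q_{j+1}$ greedy choices, padded with blanks if necessary.

We stop after the first round with $Q_{j+1}\ge n-1$, and delete blanks and repetitions. We return the best order over all $s_1$ and $z$. The running time follows from Lemma 14.

We bound the cost before the deletions. Each entry after $s_1$ is charged the weighted regret volume of the prefix preceding it. At the start of round $j$, the sequence contains $G_{Q_j}$ and has at least $Q_j$ entries after $s_1$. Since the weights are non-increasing, the $2Q_{j+1}$ charges of this round sum to at most the block cost.

We compare our block with the one formed by the $Q_{j+1}$ objects that follow $s_1$ in the optimal order, padded with blanks if necessary. The $i$-th regret volume in its block cost is at most $a_{Q_j}$, and also at most $o_{\min\{i,Q_{j+1}\}}$. Its block cost is therefore at most
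$$Q_jw_{Q_j}a_{Q_j}+\sum_{Q_j\le i<Q_{j+1}}w_io_i+Q_{j+1}w_{Q_{j+1}}o_{Q_{j+1}}.$$
Let $\Gamma_j$ be the maximum gain with respect to $G_{Q_j}$. Summing over the rounds bounds our cost by
$$\mathrm{OPT}+\sum_{j\ge1}Q_jw_{Q_j}(a_{Q_j}+o_{Q_j})+\xi\sum_{j\ge0}Q_{j+1}^2\Gamma_jw_{Q_j}.\tag{5}$$

Every non-negative, non-increasing sequence $(x_i)$ satisfies
$$\sum_{t\ge0}2^tx_{2^t}\le2\sum_{i\ge1}x_i.\tag{6}$$
Each power of two occurs among the $Q_j$ for exactly one offset. By (6) and Lemma 15, the first sum in (5) has average at most $10\,\mathrm{OPT}/k$ over the offsets. For some offset it is thus at most $\varepsilon\,\mathrm{OPT}/2$.

For the second sum, we use that the greedy gains are non-increasing. This gives $\Gamma_0\le a_0$, and $\Gamma_j\le2a_{\lfloor Q_j/2\rfloor}/Q_j$ for $j\ge1$. With $x_i=w_ia_i$, it follows that
$$\sum_{j\ge0}Q_{j+1}^2\Gamma_jw_{Q_j}\le4^k\Big(x_0+2\sum_{j\ge1}Q_jx_{\lfloor Q_j/2\rfloor}\Big)\le4^k\Big(3x_0+4\sum_{t\ge0}2^tx_{2^t}\Big).$$
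By (6) and Lemma 15, this is at most $32\cdot4^k\,\mathrm{OPT}$. So the last term of (5) is at most $\varepsilon\,\mathrm{OPT}/2$ as well. ∎

## Conclusions and Future Work

We showed that requiring the selected subsets to be nested makes average regret minimization strongly NP-hard for two criteria. Yet the best ranking can be approximated arbitrarily well for any fixed number of criteria. Our scheme is a theoretical result, as its dependence on $\varepsilon$ and $d$ is far too large for practical use.

Three questions remain open. The first is whether an approximation scheme exists when $d$ is part of the input. The second is whether the weights have to be non-increasing. The third concerns the average $k$-regret of Storandt and Funke, where the relevant regions are no longer convex and Lemma 12 does not apply.
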